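\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{remark}
\newtheorem{example}[theorem]{Example}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\A}{\mathsf{A}}
\newcommand{\E}{\mathsf{E}}
\newcommand{\I}{\mathsf{I}}
\newcommand{\N}{\mathsf{N}}
\renewcommand{\P}{\mathsf{P}}
\newcommand{\R}{\mathsf{R}}
\newcommand{\prog}{\mathbf{P}}
\newcommand{\pack}[1]{\langle #1\rangle}

\title{A Short Proof of the Classification of\\ Sequence Datalog Fragments}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Aamer, Hidders, Paredaens and Van den Bussche determined the relative
expressive power of the fragments of Sequence Datalog given by six features:
arity, equations, intermediate predicates, negation, packing and recursion.
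We give a short, self-contained proof of their theorem. The setting is theirs:
terminating programs that compute total queries between flat relations of arity
at most one. (As the theorem requires, the always-empty query counts as
expressible in every fragment.) The proof rests on a bound on how often a rule
can repeat a letter, and on a code for brackets that writes a sequence twice. It
needs neither associative unification nor inexpressibility results for classical
Datalog.
\end{abstract}

\section{Introduction}

Sequence Datalog goes back to Bonner and Mecca \cite{BM}, who added
concatenation to Datalog in order to query collections of sequences. It later
became the basis of J-Logic \cite{jlogic}, a language for JSON data. J-Logic
added \emph{packing}, by which a subsequence is put in brackets and then handled
as a single element.

Aamer, Hidders, Paredaens and Van den Bussche \cite{pods,AHPV,tods} asked which
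features of this language add expressive power. They compared programs by the
queries they compute between relations that have arity at most one and are
\emph{flat}, that is, free of brackets. Their main theorem
\cite[Theorem~6.1]{AHPV} says exactly when one set of features subsumes another,
and sorts the 64 fragments into eleven classes.\footnote{Our descriptions of
their proofs, and the numbering we quote, refer to the extended version
\cite{AHPV}. We have not compared the proofs in the journal version
\cite{tods}.}

The hardest part of their proof is the elimination of packing. For nonrecursive
programs, they first remove the variables that can hold brackets by solving
equations symbolically. This uses Plotkin's procedure for associative
unification \cite{plotkin}, a termination theorem for it \cite{duran}, an
extension of both to packing and atomic variables, and an induction over pure
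and half-pure equations. For recursive programs they adapt a separate simulation
from J-Logic. One of their inexpressibility proofs also translates to classical
Datalog, in order to apply a result of Chandra and Harel \cite{CH}.

We prove the whole theorem without solving any equations and without appeal to
outside results. Two observations do most of the work.
\begin{itemize}
\item \emph{Counting.} If a letter is absent from the input, a nonrecursive
program can put only boundedly many copies of it in a sequence. In particular,
its variables hold boundedly many brackets, so we can try every possible
arrangement of them.
\item \emph{Coding.} Write a sequence twice, spelling the opening and closing
brackets as $a$ and $b$ in the first copy, and as $b$ and $a$ in the second. The
brackets are exactly where the copies differ, even if $a$ and $b$ also occur as
data. A flat sequence $p$ has code $p\cdot p$, so encoding and decoding it need
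no recursion.
\end{itemize}
The code removes arity and packing together, with or without recursion. The
counting bound also gives both separations that concern recursion.

Our debts to earlier work are as follows.
\begin{enumerate}
\item The code generalizes the pairing of \cite[Lemma~4.1]{AHPV}, a device that
is classical for word equations \cite{KMP}. It is also a rearrangement of the
letter-by-letter doubling in \cite[Theorem~4.4]{jlogic}, with the odd positions
listed before the even ones. From that proof we take the idea of a recursive
test for valid codes as well.
\item Our arrangements of brackets are the packing structures of \cite{AHPV},
guessed for the values of variables instead of read off from expressions. The
counting bound is a one-letter variant of \cite[Lemma~5.1]{AHPV}; see also
\cite[Proposition~4.2]{jlogic}.
\item The removal of positive equations, the unfolding of intermediate
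predicates, and the separations for negation and equations are already short in
\cite{AHPV}. We keep those arguments and supply details. For negated equations we
use the familiar split at the first mismatch \cite{KMP}, which avoids a
termination problem in \cite{AHPV} (Remark~\ref{rem:termination}).
\end{enumerate}

Sections~\ref{sec:language} and~\ref{sec:features} contain the definitions and
the counting bound. The simulations are in Section~\ref{sec:expr} and the
separations in Section~\ref{sec:inexpr}. Section~\ref{sec:together} states and
derives the classification, and Section~\ref{sec:conclusion} ends with some
remarks.

\section{Sequence databases and Sequence Datalog}\label{sec:language}

We use the language of \cite{AHPV}, but regard nested sequences as words in
which the brackets are letters. For background on Datalog, see \cite{AHV}.

\subsection{Data model}

Fix a countably infinite set of \emph{atomic values}, among them two distinct
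values $a$ and $b$. A \emph{letter} is an atomic value or one of the brackets
$\langle$ and $\rangle$. A \emph{path} is a finite word of letters whose brackets
are properly matched. The empty path is $\epsilon$, and concatenation is written
with a dot or by juxtaposition. A \emph{factor} of a word is a contiguous
subword.

A \emph{schema} is a finite set of relation names with arities. An
\emph{instance} is a finite set of \emph{facts} $T(p_1,\dots,p_n)$, where $T$ has
arity $n$ and the $p_i$ are paths. Paths and instances without brackets are
called \emph{flat}.

\subsection{Syntax}

There are \emph{path variables} $u,v,w,x,y,z,\dots$ and \emph{atomic variables}
$@i,@j,\dots$. A \emph{path expression} is a word of letters and variables with
properly matched brackets. An \emph{atom} is either a \emph{predicate}
$T(e_1,\dots,e_n)$ or an \emph{equation} $e=f$, built from path expressions.
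Atoms and their negations are \emph{literals}. A \emph{rule} $H\gets B$ has a
predicate $H$ as its head and a finite set $B$ of literals as its body.

The \emph{limited} variables of a rule are defined inductively. Those in positive
predicates of the body are limited. Once all variables on one side of a positive
equation are limited, so are those on the other side. All rules must be
\emph{safe}, meaning that all their variables are limited.

A \emph{program} over a schema $\Gamma$ has finitely many further relation names,
its \emph{IDB names}, divided into a sequence of \emph{strata}. It has finitely
many rules, each with an IDB name in its head, and a rule belongs to the stratum
of that name. Its body may use names from $\Gamma$ and from earlier strata
freely, and names from its own stratum positively.

\subsection{Semantics}

A \emph{valuation} $\nu$ of a rule assigns paths to its path variables and atomic
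values to its atomic variables. It is \emph{flat} if all its values are flat. It
acts on expressions and predicates by substitution. In an instance $J$, it
satisfies a predicate $L$ if $\nu(L)\in J$, an equation $e=f$ if
$\nu(e)=\nu(f)$, and a negated atom if it does not satisfy the atom.

A program $\prog$ is evaluated on an instance $I$ of $\Gamma$ one stratum at a
time. Whenever $\nu$ satisfies the body of a rule $H\gets B$ of the current
stratum, the rule \emph{fires} under $\nu$ and the fact $\nu(H)$ is added. This
continues up to the least fixpoint. The program \emph{terminates} on $I$ if only
finitely many facts arise, and the result is then written $\prog(I)$.

\section{Features, fragments, and queries}\label{sec:features}

A program uses
\begin{description}
\item[Arity ($\A$)] if some predicate has more than one argument;
\item[Equations ($\E$)] if it contains an equation, negated or not;
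\item[Intermediate predicates ($\I$)] if it has at least two IDB names;
\item[Negation ($\N$)] if it contains a negated atom;
\item[Packing ($\P$)] if it contains a bracket;
\item[Recursion ($\R$)] if its dependency graph has a cycle. This graph has an
edge from the head name of each rule to each IDB name in the body.
\end{description}
A \emph{fragment} is a subset of $\Phi=\{\A,\E,\I,\N,\P,\R\}$. Its programs are
those that use no feature outside it.

\subsection{Queries and subsumption}

Let the names in $\Gamma$, and one more name $S$, have arity at most one. A
\emph{query} is a total map $Q$ from flat instances of $\Gamma$ to flat instances
of $\{S\}$. A program over $\Gamma$ with IDB name $S$ \emph{computes} $Q$ if on
every flat $I$ it terminates with $Q(I)$ as its set of $S$-facts. We write
$F_1\leq F_2$ if the fragment $F_2$ can compute every query that $F_1$ can. This
relation is transitive and contains set inclusion.

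\begin{remark}\label{rem:empty}
We allow an IDB name to have no rules, in which case it stays empty. The only
effect is to put the always-empty query in every fragment. Indeed, a name other
than $S$ that has no rules can be removed, by deleting its negated occurrences
and the rules that use it positively. The convention is not stated in
\cite{AHPV}, but the theorem needs it. The rule $S\gets R(\pack{x})$ computes the
always-empty query in $\{\P\}$, whereas a rule that uses no feature fires on some
flat instance.
\end{remark}

\subsection{Counting letters}

\begin{lemma}\label{lem:count}
For each rule $r$ there is a number $k_r$ with the following property. Let $J$ be
an instance, and let $V$ be the set of valuations of $r$ that satisfy its
positive literals in $J$.
\begin{enumerate}
\item The set $V$ is finite, and its members use only letters from $J$ and $r$.
\item Suppose a letter occurs at most $m$ times in each path of $J$. Then, under
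any $\nu\in V$, it occurs at most $(m+1)k_r$ times in the value of each variable
and of each argument of the head.
\end{enumerate}
\end{lemma}
\begin{proof}
List the variables of both kinds as $x_1,\dots,x_n$, in an order in which they
become limited. For $\nu\in V$, the word $\nu(x_i)$ is a factor either of a path
in $J$, or of $\nu(e)$ for a side $e$ of an equation whose variables all precede
$x_i$. Part~1 follows by induction on $i$. Let $\ell\geq1$ bound the lengths of
the expressions in $r$. The same induction shows that the letter of part~2 occurs
at most $(m+1)\ell^i$ times in $\nu(x_i)$. So $k_r=\ell^{n+1}$ works.
\end{proof}

\begin{corollary}\label{cor:count}
For each nonrecursive program $\prog$ there is a number $k$ with the following
property. A letter absent from the input $I$ occurs at most $k$ times in each
path of $\prog(I)$, and in each value of a valuation under which a rule fires.
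\end{corollary}
\begin{proof}
Treat each IDB name after those it depends on. Apply Lemma~\ref{lem:count} to
each of its rules, with $J$ consisting of the relations named in the body.
\end{proof}

\section{Expressibility results}\label{sec:expr}

\subsection{Arity}

For a path or path expression $e$, define two words of the same length as $e$:
\begin{align*}
\lambda(e)&:\quad\text{replace each $\langle$ by $a$ and each $\rangle$ by $b$;}\\
\rho(e)&:\quad\text{replace each $\langle$ by $b$ and each $\rangle$ by $a$.}
\end{align*}
The \emph{code} of $e$ is $\kappa(e)=\lambda(e)\cdot\rho(e)$.

\begin{lemma}\label{lem:code}
The map $\kappa$ is injective on paths. If $\nu$ is a flat valuation, then
$\nu(\kappa(e))=\kappa(\nu(e))$.
\end{lemma}
\begin{proof}
Compare the two halves of $\kappa(p)$ position by position. An atomic value $d$
of $p$ gives the pair $(d,d)$, an opening bracket gives $(a,b)$, and a closing
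bracket gives $(b,a)$. This determines $p$. The second claim holds because
$\lambda$ and $\rho$ respect concatenation and fix flat paths.
\end{proof}

In the \emph{flat evaluation} of a program, rules may fire only under flat
valuations. Derived facts can still contain the brackets written in rule heads.
For a program without packing and a flat input, flat and ordinary evaluation
coincide, by Lemma~\ref{lem:count}(1). So the next lemma in particular removes
arity from programs without packing.

\begin{lemma}\label{lem:flat}
If a program in $F$ computes a query $Q$ under flat evaluation, then $Q$ is
computable in $F-\{\A,\P\}$.
\end{lemma}
\begin{proof}
The input and the output are flat. Hence a predicate over $\Gamma\cup\{S\}$ that
contains a bracket is never true. A rule with such a predicate as its head or as
a positive literal never fires, and we delete it. We also delete the negations of
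such predicates from the remaining bodies.

Now replace every equation $e=f$, negated or not, by $\kappa(e)=\kappa(f)$. Make
every IDB name $T\neq S$ unary, replacing $T(e_1,\dots,e_n)$ everywhere by
\[
T\bigl(\kappa(\pack{e_1}\cdots\pack{e_n})\bigr).
\]
Each predicate and each side of an equation keeps its variables, so the rules
stay safe. The new program is in $F-\{\A,\P\}$.

Apply the same replacement to facts. It is injective, by Lemma~\ref{lem:code} and
because $\pack{p_1}\cdots\pack{p_n}$ determines the paths $p_i$. By that lemma
again, a flat valuation satisfies an old literal in an instance exactly when it
satisfies the new literal in the coded instance, and it maps the new head to the
code of the old head fact. So the flat evaluations of the two programs agree step
by step. As the new program has no packing, it computes $Q$ under ordinary
evaluation too.
\end{proof}

\subsection{Packing}

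When variables hold boundedly many brackets, we can write those brackets into the
rules.

\begin{lemma}\label{lem:bounded}
If $\R\notin F$ or $\I\notin F$, then $F\leq F-\{\A,\P\}$.
\end{lemma}
\begin{proof}
Let $\prog$ in $F$ compute $Q$. There is a $k$ such that, whenever a rule fires
on a flat input, each variable holds at most $k$ opening brackets. Without
recursion, this is Corollary~\ref{cor:count}. Without intermediate predicates,
$\prog(I)=I\cup Q(I)$ is flat, and Lemma~\ref{lem:count}(2) applies with
$J=\prog(I)$ and $m=0$.

A \emph{pattern} is an expression $z_0\beta_1z_1\cdots\beta_tz_t$, where
$\beta_1\cdots\beta_t$ is a properly matched word of brackets, $0\leq t\leq 2k$,
and the $z_i$ are distinct path variables. Up to renaming there are finitely many
patterns. Every path with at most $k$ opening brackets is the value of a pattern
under a flat valuation.

Replace each rule by all rules obtained from it by substituting a pattern for
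each path variable, with fresh variables for each pattern. These rules are safe:
the variables of the pattern for $x$ become limited when $x$ did. No feature is
added. Applying a new rule under a flat valuation is the same as applying the old
rule under some valuation, and by the choice of $k$ every firing of $\prog$
arises in this way. So the new program computes $Q$ under flat evaluation, and
Lemma~\ref{lem:flat} applies.
\end{proof}

\begin{example}
Suppose a rule contains $z=\pack{x}$. In the copy where $x$ has the pattern
without brackets and $z$ has the pattern $z_0\pack{z_1}z_2$, the equation ends up
as
\[
z_0\,a\,z_1\,b\,z_2\cdot z_0\,b\,z_1\,a\,z_2\;=\;a\,x\,b\cdot b\,x\,a .
\]
For every flat value of $x$, this forces $z_0=z_2=\epsilon$ and $z_1=x$.
\end{example}

In the remaining case the number of brackets may be unbounded, but the program
can recognize codes by itself.

\begin{lemma}\label{lem:unbounded}
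If $\I,\R\in F$, then $F\leq F-\{\A,\P\}$.
\end{lemma}
\begin{proof}
Let $\prog$ in $F$ compute $Q$. It suffices to remove packing at the cost of
arity, which Lemma~\ref{lem:flat} then removes.

Give each path variable $x$ a fresh partner $x'$. Let $e^*$ be
$\lambda(e)\cdot\rho(e)$ with the path variables of the second half primed. For a
valuation $\nu$, let $\nu^*$ agree with $\nu$ on atomic variables, and put
$\nu^*(x)=\lambda(\nu(x))$ and $\nu^*(x')=\rho(\nu(x))$. Then
$\nu^*(e^*)=\kappa(\nu(e))$. For a literal $L$, obtain $L^*$ by starring its
expressions and replacing its relation name $T$, if any, by a fresh name $T^*$.
For an instance $J$, obtain $J^*$ by starring the names and applying $\kappa$ to
each argument. Since $\kappa$ is injective,
\begin{equation}\label{eq:star}
\text{$\nu$ satisfies $L$ in $J$}\iff\text{$\nu^*$ satisfies $L^*$ in $J^*$}.
\end{equation}

Replace each rule $H\gets B$, with path variables $x_1,\dots,x_n$, by the
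following rules in the same stratum. The names $C$ and $W$ are fresh for each
rule.
\begin{align*}
C(x_1\cdots x_n)&\gets B^*\\
C(y)&\gets C(x\,y\,z)\\
W(u,u)&\gets C(u)\\
W(u\,a\,x\,b\,y,\;u\,b\,x'\,a\,y')&\gets C(u\,a\,x\,b\,y),\ W(x,x'),\ W(y,y')\\
H^*&\gets B^*,\ W(x_1,x_1'),\dots,W(x_n,x_n')
\end{align*}
Add a first stratum with $R^*(x\,x)\gets R(x)$ for each $R\in\Gamma$, and a last
stratum with $S(x)\gets S^*(x\,x)$; for nullary names, omit the arguments. The
rules are safe, since $x$ and $x'$ always occur together in $B^*$. There are no
brackets, so on a flat input $I$ all values are flat. Let $J=\prog(I)$. We show,
stratum by stratum, that the evaluation terminates and that the starred facts
derived are those of $J^*$. For the input relations this holds because
$\kappa(p)=p\,p$ for flat $p$, and for the same reason the last stratum then
returns $Q(I)$.

\emph{Only facts of $J^*$ are derived.} By induction, every pair in $W$ is
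$(\lambda(p),\rho(p))$ for some path $p$: the fourth rule builds the pair for
$u\pack{p}q$ from those for $p$ and $q$. So the fifth rule fires only under
valuations of the form $\nu^*$. If the starred facts so far lie in $J^*$, then
$\nu^*$ satisfies $B^*$ in $J^*$, since negated relations are already complete.
By \eqref{eq:star}, $\nu$ satisfies $B$ in $J$. Hence $\nu(H)\in J$ and
$\nu^*(H^*)\in J^*$.

\emph{All facts of $J^*$ are derived.} The relation $C$ is closed under factors.
Every path is flat or has the form $u\pack{p}q$, with $u$ flat and $p,q$ paths.
By induction on length, $W$ therefore contains $(\lambda(p),\rho(p))$ for every
path $p$ with $\lambda(p)\in C$. Now follow the evaluation of $\prog$. When
$H\gets B$ fires under $\nu$, inductively $\nu^*$ comes to satisfy $B^*$. The
first two rules then put each $\lambda(\nu(x_i))$ in $C$, so the fifth rule fires
under $\nu^*$.

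\emph{The evaluation terminates.} As $J^*$ is finite, so is $C$, by
Lemma~\ref{lem:count}(1). Each pair in $W$ comes from a path $p$ with
$\lambda(p)\in C$, and there are finitely many such paths.
\end{proof}

The two lemmas cover all fragments.

\begin{theorem}\label{thm:packing}
$F\leq F-\{\A,\P\}$ for every fragment $F$.
\end{theorem}

\subsection{Equations}

\begin{theorem}\label{thm:equations}
If $\I\in F$, then $F\leq F-\{\E\}$.
\end{theorem}
\begin{proof}
By Theorem~\ref{thm:packing}, we may start from a program without packing, and we
may introduce arity.

\emph{Negated equations.} In a new first stratum, define a fresh name $D$ by
$D(@i,@i)\gets R(u\cdot @i\cdot v)$ for each unary $R\in\Gamma$, and by
$D(d,d)\gets{}$ for each atomic value $d$ in the program. By
Lemma~\ref{lem:count}(1), $D$ is the equality relation on a set containing all
atomic values that the evaluation can meet. Two flat paths differ exactly when
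one is a proper prefix of the other or they disagree at some position. So we
replace a rule containing $e\neq f$ by three copies, in which this literal
becomes, respectively,
\begin{itemize}
\item $e=f\cdot @i\cdot v$;
\item $f=e\cdot @i\cdot v$;
\item $e=u\cdot @i\cdot v,\quad f=u\cdot @j\cdot w,\quad\neg D(@i,@j)$.
\end{itemize}
The displayed variables are fresh, and they are limited because those of $e$ and
$f$ are. Repeating this removes all negated equations, and uses negation only if
the program already did.

\emph{Positive equations.} Consider a rule with head $H$, positive predicates
$B_0$ and negated predicates $B^-$. By safety, its equations can be ordered and
oriented as $e_1=f_1,\dots,e_m=f_m$, so that every variable of $e_i$ occurs in
$B_0$ or in an earlier equation. Let $\bar x_i$ list the variables of $B_0$ and
of the first $i$ equations. Take fresh names $T_i$, let $B_i$ be the predicate
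$T_i(\bar x_{i-1},f_i)$, and replace the rule, within its stratum, by
\[
T_i(\bar x_{i-1},e_i)\gets B_{i-1}\quad(1\leq i\leq m),
\qquad\qquad H\gets B_m,\ B^-.
\]
These rules are safe, since the variables of $B_i$ are exactly $\bar x_i$. Over
any instance of the old relations, the $T_i$ are finite by
Lemma~\ref{lem:count}(1). By induction on $i$, a valuation satisfies $B_i$
exactly when it satisfies $B_0$ and the first $i$ equations. So the new rules
derive the same head facts as the old rule. Any cycle in the new dependency graph
gives one in the old graph by skipping the $T_i$, so recursion is not introduced.
\end{proof}

\begin{remark}\label{rem:termination}
The construction in \cite[Lemma~4.5]{AHPV} first evaluates a copy of the stratum
with its negated equations deleted. That copy need not terminate. For instance,
the rules $S(\epsilon)\gets{}$ and $S(a\,x)\gets S(x),\ x\neq a$ derive two
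facts, but derive infinitely many once $x\neq a$ is deleted.
\end{remark}

\subsection{Intermediate predicates}

\begin{theorem}\label{thm:unfold}
$\{\E,\I\}\leq\{\E\}$.
\end{theorem}
\begin{proof}
The program is nonrecursive and has no negation. We treat each IDB name after
those it depends on, and remove all IDB names from the bodies of its rules.
Suppose such a rule contains an IDB predicate $T(e)$. Replace it by one copy for
each rule $T(f)\gets B$, with variables renamed apart, in which $T(e)$ is
replaced by $B,\ e=f$. For nullary $T$, omit the equation. The copies derive the
same facts as the original, and $B$ is already free of IDB names. They are safe,
since $B$ limits the variables of $f$ and hence those of $e$. In the end, keep
only $S$ and its rules.
\end{proof}

\section{Inexpressibility results}\label{sec:inexpr}

In this section the input schema has one unary name $R$, and $I_n=\{R(a^n)\}$ for
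$n\geq1$. A \emph{base rule} is a rule with no IDB name in its body. If a program
without intermediate predicates has nonempty output, then its first output fact
is derived by a base rule. Indeed, its only IDB name is empty until then, and
cannot occur negated.

\subsection{Recursion}

Consider the program
\begin{equation}\label{eq:rotate}
T(x)\gets R(x),\qquad T(b\,x)\gets T(x\,a),\qquad S(x\,b)\gets T(x\,b).
\end{equation}
It always terminates, because it preserves lengths and introduces no letter other
than $b$. On $I_n$ it yields $T=\{b^ia^{n-i}\mid 0\leq i\leq n\}$ and
$S=\{b^n\}$.

\begin{theorem}\label{thm:sepR}
$\{\R\}\nleq\Phi-\{\R\}$.
\end{theorem}
\begin{proof}
The first two rules of \eqref{eq:rotate}, with output $T$, form a program in
$\{\R\}$. It produces $b^n$ from $I_n$, in which $b$ does not occur. By
Corollary~\ref{cor:count}, no nonrecursive program does so for all $n$.
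\end{proof}

\subsection{Intermediate predicates}

\begin{theorem}\label{thm:sepI}
$\{\I,\R\}\nleq\Phi-\{\I\}$ and $\{\I,\N\}\nleq\Phi-\{\I\}$.
\end{theorem}
\begin{proof}
Program \eqref{eq:rotate}, with output $S$, is in $\{\I,\R\}$. An equivalent
program without intermediate predicates would derive $S(b^n)$ from $I_n$ by a
base rule $r$. Lemma~\ref{lem:count}(2) then gives $n\leq k_r$. As there are
finitely many rules, this fails for large $n$.

The program $T\gets R(x)$, $S\gets\neg T$ is in $\{\I,\N\}$ and tests whether $R$
is empty. In an equivalent program without intermediate predicates, some base
rule fires on the empty instance, under a valuation $\nu$. Choose an atomic value
$d$ different from $\nu(f)$ for each literal $\neg R(f)$ of that rule. The rule
still fires under $\nu$ on $\{R(d)\}$, where the answer should be false.
\end{proof}

\subsection{Equations}

\begin{theorem}\label{thm:sepE}
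$\{\E\}\nleq\Phi-\{\E,\I\}$.
\end{theorem}
\begin{proof}
The rule $S\gets R(x),\ a\,x=x\,a$ tests whether $R$ contains a power of $a$.
Suppose a program without equations and intermediate predicates does the same.
Take $n$ larger than the length of each of its expressions. Some base rule fires
on $I_n$, under a valuation $\nu$. Each positive literal $R(e)$ of this rule has
$\nu(e)=a^n$, so $e$ contains no bracket and at least one variable.

Let $\mu$ send the variables of the rule to distinct atomic values that differ
from $a$ and do not occur in the rule. Let $J$ consist of the facts $R(\mu(e))$
for the positive literals $R(e)$. Then $J$ is flat and contains no power of $a$,
so the rule must not fire on $J$. Hence $\mu(f)=\mu(e)$ for some literals
$\neg R(f)$ and $R(e)$ of the body. Since $\mu$ merely renames symbols
injectively, $f$ and $e$ are the same expression. But then $\nu$ could not have
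satisfied the body.
\end{proof}

\section{Putting it all together}\label{sec:together}

We can now prove the theorem of Aamer, Hidders, Paredaens and Van den Bussche
\cite[Theorem~6.1]{AHPV}. Subsumption refers to the flat queries of
Section~\ref{sec:features}, with the convention of Remark~\ref{rem:empty}.

\begin{theorem}\label{thm:main}
Let $F_1,F_2\subseteq\Phi$. Then $F_1\leq F_2$ holds exactly when all of the
following do:
\begin{enumerate}
\item if $\N\in F_1$, then $\N\in F_2$;
\item if $\R\in F_1$, then $\R\in F_2$;
\item if $\E\in F_1$, then $F_2$ contains $\E$ or $\I$;
\item if $F_1$ contains $\I$ but neither $\N$ nor $\R$, then $F_2$ contains $\E$
or $\I$;
\item if $F_1$ contains $\I$ and at least one of $\N$ and $\R$, then
$\I\in F_2$.
\end{enumerate}
\end{theorem}
\begin{proof}
Suppose $F_1\leq F_2$. Programs without negation compute monotone queries, and
$S\gets\neg R(a)$ does not; this gives condition~1. Conditions~2 and~5 follow
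from Theorems~\ref{thm:sepR} and~\ref{thm:sepI}. By
Theorem~\ref{thm:equations}, $\{\E\}\leq\{\E,\I\}\leq\{\I\}$. So if $F_1$
contains $\E$ or $\I$, then $\{\E\}\leq F_2$, and Theorem~\ref{thm:sepE} gives
conditions~3 and~4.

Conversely, assume the five conditions. They do not mention $\A$ or $\P$, so by
Theorem~\ref{thm:packing} we may take $F_1\subseteq\{\E,\I,\N,\R\}$.
\begin{itemize}
\item If $\I\in F_2$, then $F_1\subseteq F_2\cup\{\E\}$ by conditions~1 and~2,
and $F_2\cup\{\E\}\leq F_2$ by Theorem~\ref{thm:equations}.
\item If $\I$ is in neither fragment, then $F_1\subseteq F_2$ by conditions~1--3.
\item If $\I$ is in $F_1$ only, then $F_1\subseteq\{\E,\I\}$ by condition~5, and
$\E\in F_2$ by condition~4. Theorem~\ref{thm:unfold} gives $F_1\leq F_2$.\qedhere
\end{itemize}
\end{proof}

The eleven classes are thus represented by the eight subsets of $\{\E,\N,\R\}$,
together with $\{\I,\N\}$, $\{\I,\R\}$ and $\{\I,\N,\R\}$.

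\section{Conclusion}\label{sec:conclusion}

To remove packing from a program for a flat query, one need not know the
solutions of its equations. Unless the program has both recursion and
intermediate predicates, safety leaves only finitely many arrangements of
brackets. If it has both, it can check codes by itself. The same code serves in
the two cases.

Two further results of \cite{AHPV} are not part of the classification and have
not been treated here: the sequence relational algebra, and the power of
recursion for Boolean queries. Datalog with word equations has also been studied
as FC-Datalog \cite{FP,BDF}. There, variables range over the factors of one input
word, so our separations for recursion, which construct new words, do not carry
over as they stand.

\end{document}
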